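\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title[Critical damping for finite difference null controllers]{A Critical Damping for the Shortley--Weller Null Controllers of Structurally Damped Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geredeli, Givens and Zytoon proved that, on a square aligned with the grid, Triggiani's null controllers for the finite difference approximation of a structurally damped plate have norm $\mathcal O(T^{-3/2})$, uniformly in the mesh size $h$, however small the damping $\rho>0$ may be. We study how far this extends to other planar domains when the five-point scheme is closed by the classical Shortley--Weller formula. Time is continuous and the control acts at every node. We find a constant $\rho_*$ with $0.005<\rho_*\le 0.24$, the same for all bounded $C^2$ domains, such that the estimate holds on fine meshes if $\rho>\rho_*$, whereas for $0<\rho<\rho_*$ the worst-case norm of these controllers grows faster than every power of $1/h$. We also give an example in which no other choice of controls helps. On a tilted square, for small damping and along a sequence of meshes, the discrete minimal energy has exact order $T^{-3/2}+h^{-1}$ for $T\le1$.
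\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Structural damping turns the plate equation into a system of parabolic type: the associated semigroup is analytic for every positive value of the damping coefficient \cite{CT}. A control distributed over the whole plate can then bring any state of finite energy to rest in any time $T$. The least norm of such a control is of order $T^{-3/2}$ as $T\to0$ \cite{AL,T03}, in agreement with Seidman's finite dimensional formula \cite{Se}.

It is natural to require that a numerical scheme reproduce this rate with a constant independent of the mesh. Geredeli, Givens and Zytoon \cite{GGZ} examined this question for the explicit controllers of Triggiani \cite{T92}, and compared the finite element method (FEM) with the finite difference method (FDM). The FEM estimate, which they recall from earlier work, holds on polygons \cite[Theorem 2.1]{GGZ}. Their FDM estimate \cite[Theorem 3.1]{GGZ} is proved on a square whose sides are grid lines. Neither result needs a lower bound on the damping.

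On other domains the classical form of the five-point scheme is that of Shortley and Weller \cite{SW}. Its elliptic theory, including discrete coercivity, is well understood \cite{Ha}. However, its matrix is in general not symmetric, while the proof in \cite{GGZ} uses symmetry throughout. Nonsymmetric boundary closures are known to cause difficulties for undamped waves. The embedded boundary methods of \cite{KP,KPY} are stabilized by artificial dissipation, and non-real eigenvalues of a centered Neumann closure on staircased domains are computed in \cite{FDTD}. We know of no earlier result that identifies the physical damping needed by the Shortley--Weller scheme, or that measures the effect of the closure on the cost of control. Our contributions are the following.

\medskip
\textbf{(i) Arbitrary domains:} If the damping $\rho$ exceeds $0.24$, the estimate of \cite{GGZ} holds on every bounded open subset of the plane (Theorem \ref{thm:all}).

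\medskip
\textbf{(ii) A universal critical damping:} There is a number $\rho_*\in(0.005,0.24]$ with the following property on every bounded $C^2$ domain, the disc included. For $\rho>\rho_*$ the estimate holds on all sufficiently fine meshes. For $0<\rho<\rho_*$ and any fixed $T$, the worst-case norm of Triggiani's controllers grows faster than every power of $1/h$, and there are even smooth data for which the controllers diverge (Theorem \ref{thm:smooth}).

\medskip
\textbf{(iii) A lower bound for all controls:} Turn the square through the angle $\arctan\frac12$ relative to the grid. For sufficiently small $\rho$, along suitable meshes, the discrete minimal energy is of exact order $T^{-3/2}+h^{-1}$ for $T\le1$ (Theorem \ref{thm:square}). On this polygon the FEM controllers are uniformly bounded, while no family of Shortley--Weller null controllers is.

\medskip
Several ideas in the proofs come from elsewhere. The reduction of stability to half-space problems goes back to Godunov and Ryabenkii; see \cite{TE}. We localize approximate eigenvectors as in \cite{CCL}. The mechanism in (iii) is that of the Hatano--Nelson ring with unequal forward and backward couplings \cite{HN}, and we detect its eigenvalues by a normal family argument of the kind used in \cite{So}.

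\medskip
\textbf{Plan of the Paper.} The rest of this section sets up the model and the scheme. Section 2 contains the basic estimates and proves (i). In Section 3 we define $\rho_*$ through half-plane problems and show that these govern the scheme on every $C^2$ domain. Sections 4 and 5 prove (ii) and (iii), and Section 6 gives our conclusions. The last section solves a half-plane test problem, which supplies the bound $\rho_*>0.005$.

\medskip
\noindent Grid functions may be complex valued, and $\|\cdot\|$, $(\cdot,\cdot)$ denote the Euclidean norm and inner product. Passing to the discrete $L^2$ norm multiplies data and controls by the same factor $h$. We write $B_r(X)$ for an open disc and $B_r=B_r(0)$. The letters $c,C$ denote positive constants independent of $h$.

Let $\Omega\subset\R^2$ be bounded and open, and let $\rho>0$. The hinged plate
\[
\omega_{tt}+\Delta^2\omega-\rho\Delta\omega_t=u\ \text{ in }\Omega\times(0,T),\qquad \omega=\Delta\omega=0\ \text{ on }\partial\Omega\times(0,T),
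\]
is written in \cite{GGZ} in the variables $v=-\Delta\omega$, $w=\omega_t$. Replacing $-\Delta$ by a matrix $D_h$ gives
\begin{equation}\label{sys}
v'=D_hw,\qquad w'=-D_hv-\rho D_hw+u,\qquad [v(0),w(0)]=Y_0,
\end{equation}
with generator
\[
\cA_h=J\otimes D_h,\qquad J=\begin{bmatrix}0&1\\-1&-\rho\end{bmatrix}.
\]

To define $D_h$, let $G\subset\R^2$ be open. Its \emph{nodes} are the points of $G\cap\Z^2$. For a node $P$ and $e\in\{\pm e_1,\pm e_2\}$, the \emph{arm} in the direction $e$ is
\[
a_e=a_e(P)=\sup\{a\in(0,1]:[P,P+ae]\subset G\}.
\]
We say that $P$ and $P+e$ are \emph{linked} if $[P,P+e]\subset G$. The Shortley--Weller matrix $L=L_G$ has the entries
\begin{equation}\label{SW}
L_{PP}=\frac{2}{a_{e_1}a_{-e_1}}+\frac{2}{a_{e_2}a_{-e_2}},\qquad
L_{P,P+e}=-\frac{2}{1+a_{-e}(P)}\quad\text{if $P$, $P+e$ are linked,}
\end{equation}
and zeros elsewhere. Its off-diagonal part has norm at most $8$. We put
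\[
D_h=h^{-2}L_{\Omega/h}.
\]
For $\Omega=(0,a)^2$ and $h=a/(n+1)$ this is the matrix used in \cite{GGZ}.

Let $f_T(t)=6t(T-t)/T^3$, and let $[v,w]=e^{t\cA_h}Y_0$ be the free solution. The controller of \cite{T92,GGZ} is
\begin{equation}\label{ctrl}
u_h^*=-f_T\,(\rho v+2w)-f_T'\,D_h^{-1}v .
\end{equation}
Differentiation shows that the corresponding solution of \eqref{sys} is
\begin{equation}\label{traj}
[\,\sigma_Tv,\ \sigma_Tw-f_TD_h^{-1}v\,],\qquad \sigma_T(t)=1-\int_0^tf_T,
\end{equation}
which vanishes at $t=T$. The cost of this controller and the discrete minimal energy are
\begin{align*}
\cC_h(T)&=\sup_{\|Y_0\|=1}\|u_h^*\|_{L^2(0,T)},\\
\cE_h(T)&=\sup_{\|Y_0\|=1}\min\big\{\|u\|_{L^2(0,T)}: u\text{ steers \eqref{sys} to $0$ at time }T\big\}.
\end{align*}
Clearly $\cE_h\le\cC_h$. In this notation \cite[Theorem 3.1]{GGZ} states that $\cC_h(T)\le CT^{-3/2}$ on the aligned square.

\section{\textbf{Preliminaries}}

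\subsection{The quadratic form}
The horizontal links divide the nodes into maximal horizontal \emph{strings}, and likewise for the vertical links. A string may consist of one node. Let $k(P)$ be one plus the least number of steps from $P$ to an end of one of its two strings.

\begin{lemma}\label{lem:form}
Let $G$ be open and bounded. Every grid function $\phi$ satisfies
\begin{gather}
|\im(L\phi,\phi)|\le0.12\,|(L\phi,\phi)|,\qquad |\im(L\phi,\phi)|\le2\|\phi\|^2,\label{sector}\\
\sum_P\frac{|\phi_P|^2}{k(P)^2}\le10\re(L\phi,\phi).\label{hardy}
\end{gather}
In particular, $\|D_h^{-1}\|\le10(h+\operatorname{diam}\Omega)^2$.
\end{lemma}

\begin{proof}
The form $(L\phi,\phi)$ is a sum over strings. Consider a string with values $\phi_0,\dots,\phi_n$ and outer arms $\alpha,\beta$. If $n=0$, it contributes $2|\phi_0|^2/(\alpha\beta)$. If $n\ge1$, it contributes
\begin{equation}\label{string}
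E+\kappa_\alpha(\phi_0-\phi_1)\bar\phi_0+\kappa_\beta(\phi_n-\phi_{n-1})\bar\phi_n,
\end{equation}
where
\[
E=c_\alpha|\phi_0|^2+\sum_{j<n}|\phi_{j+1}-\phi_j|^2+c_\beta|\phi_n|^2,\qquad
c_\alpha=\frac2{\alpha(1+\alpha)}\ge1,\qquad \kappa_\alpha=\frac{1-\alpha}{1+\alpha}.
\]
The function $\kappa_\alpha^2/(4c_\alpha)=\alpha(1-\alpha)^2/(8+8\alpha)$ is largest at $\alpha=(\sqrt{17}-3)/4$, where it is less than $0.0142<0.12^2$. Hence
\[
\kappa_\alpha|\phi_0-\phi_1||\phi_0|\le0.12\,\big(|\phi_0-\phi_1|^2+c_\alpha|\phi_0|^2\big).
\]
For $n\ge2$ it follows that \eqref{string} lies within $0.12E$ of $E$. For $n=1$ and, say, $\kappa_\alpha\ge\kappa_\beta$, the last two terms of \eqref{string} add up to
\[
\kappa_\beta|\phi_0-\phi_1|^2+(\kappa_\alpha-\kappa_\beta)(\phi_0-\phi_1)\bar\phi_0 .
\]
The same conclusion holds once the first of these terms is included in $E$.

Thus each contribution lies in the convex sector $|\arg z|\le\arcsin0.12$ and has real part at least $0.88E$. This gives the first inequality in \eqref{sector}. It also gives \eqref{hardy}, by Hardy's inequality
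\[
\sum_j\frac{|\phi_j|^2}{(j+1)^2}\le4\Big(|\phi_0|^2+\sum_j|\phi_{j+1}-\phi_j|^2\Big)
\]
applied from both ends of each string. The second inequality in \eqref{sector} holds because $(L-L^{\mathsf T})/2$ has at most four nonzero entries in each row, each of modulus at most $1/2$. Finally, $k(P)\le1+\operatorname{diam}\Omega/h$ when $G=\Omega/h$.
\end{proof}

Intersecting $G$ with a large disc shows that \eqref{sector} and $\re(L\phi,\phi)\ge0$ remain true for unbounded $G$ and finitely supported $\phi$.

\subsection{From resolvent bounds to controllers}

\begin{lemma}\label{lem:res}
Let $0<\theta<\pi/2$ and $2\sin\theta<\rho$. Suppose that $\|D_h^{-1}\|\le C_0$ and
\begin{equation}\label{res}
\|(\mu-D_h)^{-1}\|\le C_0/|\mu|\qquad\text{for }\mu\ne0,\ |\arg\mu|\ge\theta .
\end{equation}
Then, with $C=C(\rho,\theta,C_0)$ and for all $t,T>0$,
\begin{equation}\label{good}
\|e^{t\cA_h}\|+t\|\cA_he^{t\cA_h}\|\le C,\qquad \cC_h(T)\le CT^{-3/2}.
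\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $-J$ are positive if $\rho\ge2$. If $\rho<2$, they are $\zeta$ and $\bar\zeta$, where
\begin{equation}\label{zeta}
\zeta=e^{i(\pi/2-\vartheta)},\qquad \vartheta=\arcsin(\rho/2),\qquad\text{so that}\quad \re(-\zeta\mu)=|\mu|\sin(\arg\mu-\vartheta).
\end{equation}
In both cases $\|e^{\mu J}\|\le Ce^{-c|\mu|}$ for $|\arg\mu|\le\theta$. The first estimate follows from
\[
\cA_h^je^{t\cA_h}=\frac1{2\pi i}\int(\mu J)^je^{t\mu J}\otimes(\mu-D_h)^{-1}\,d\mu,\qquad j=0,1,
\]
the contour being the boundary of $\{|\arg\mu|\le\theta\}\cup\{|\mu|\le1/t\}$. Since $\cA_h^{-1}$ is bounded, we obtain $\|e^{t\cA_h}\|\le C/(1+t)$. As $f_T\le6t/T^2$ and $|f_T'|\le6/T^2$, formula \eqref{ctrl} gives $\|u_h^*(t)\|\le CT^{-2}\|Y_0\|$.
\end{proof}

\begin{theorem}\label{thm:all}
Let $\Omega\subset\R^2$ be any bounded open set and let $\rho>0.24$. Then \eqref{good} holds for $0<h\le1$, with $C$ depending only on $\rho$ and $\operatorname{diam}\Omega$.
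\end{theorem}

\begin{proof}
By Lemma \ref{lem:form}, $D_h^{-1}$ is bounded and the numerical range of $D_h$ lies in $|\arg z|\le\arcsin0.12$. So \eqref{res} holds for any $\theta\in(0,\pi/2)$ with $0.12<\sin\theta<\rho/2$.
\end{proof}

\subsection{Two geometric facts}
Let $\ell$ be an affine function with $|\nabla\ell|=1$. We call $G$ \emph{$\eta$-close} to the half-plane $\{\ell>0\}$ in a disc $B$ if
\[
B\cap\{\ell>\eta\}\subset B\cap G\subset\{\ell>-\eta\}.
\]
Let $\Omega$ be a bounded $C^2$ domain, $G=\Omega/h$ and $d(P)=\operatorname{dist}(P,\partial G)$. At each boundary point, $G$ has interior and exterior tangent discs of radius $c/h$. This has two consequences.

\medskip
\noindent\textbf{(G1)} If $X\in\partial G$ has outer normal $\nu$, then $G$ is $Chr^2$-close to $\{x:\nu\cdot(X-x)>0\}$ in $B_r(X)$.

\medskip
\noindent\textbf{(G2)} For fixed $R$ and small $h$, every node with $d(P)\le R$ satisfies $k(P)\le1+2d(P)$ and $L_{PP}\ge1/d(P)$.

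\medskip
\noindent To see (G2), apply (G1) at the boundary point nearest to $P$ and choose $e$ with $\nu\cdot e\ge1/\sqrt2$. Then $P+2d(P)e\notin G$.

\section{\textbf{Half-Plane Problems and the Critical Damping}}

For an open set $G$ and $\mu\in\mathbb C$, let
\[
m_G(\mu)=\inf\{\|(L_G-\mu)\phi\|:\ \phi\text{ finitely supported},\ \|\phi\|=1\}.
\]
If $G$ is bounded, then $m_G(\mu)=\|(L_G-\mu)^{-1}\|^{-1}$. With $\Pi$ ranging over all open half-planes, define
\begin{equation}\label{rhostar}
m(\mu)=\inf_\Pi m_\Pi(\mu),\qquad \Sigma=\{\mu:m(\mu)=0\},\qquad
\rho_*=2\sup_{\mu\in\Sigma\setminus\{0\}}\frac{|\im\mu|}{|\mu|}.
\end{equation}
The function $m$ is $1$-Lipschitz, so $\Sigma$ is closed. It is symmetric about the real axis. By \eqref{sector}, it lies in the half-strip $\re\mu\ge0$, $|\im\mu|\le2$, and $\rho_*\le0.24$. Proposition \ref{prop:test} below gives $\rho_*>0.005$.

The next result says that the pseudospectra of $h^2D_h$ have a limit that does not depend on the domain.

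\begin{theorem}\label{thm:limit}
Let $\Omega$ be a bounded $C^2$ domain and $\Lambda>0$. For all sufficiently small $h$,
\[
|m_{\Omega/h}(\mu)-m(\mu)|\le Ch^{1/12}\qquad\text{whenever }|\mu|\le\Lambda .
\]
\end{theorem}

\begin{proof}
Testing with a function supported at one node far from the boundary shows that both quantities are at most $\Lambda+12$. We proceed in four steps.

\step{Step 1: Localization.} We claim that, for any $G$ containing a node and any $R\ge2$, there is a unit vector $\phi$ supported in some $B_R(Z)$, $Z\in\Z^2$, with
\begin{equation}\label{loc}
\|(L_G-\mu)\phi\|\le m_G(\mu)+C/R .
\end{equation}
Let $\chi_Z(P)=c_R(R-|P-Z|)_+$, normalized by $\sum_Z\chi_Z^2=1$. For neighbors $P,Q$ we have $\sum_Z|\chi_Z(P)-\chi_Z(Q)|^2\le CR^{-2}$. The commutator $[L_G,\chi_Z]$ involves only off-diagonal entries, which are bounded by $2$. Therefore
\[
\Big(\sum_Z\|(L_G-\mu)\chi_Z\psi\|^2\Big)^{1/2}\le\|(L_G-\mu)\psi\|+\frac CR\|\psi\|,\qquad \sum_Z\|\chi_Z\psi\|^2=\|\psi\|^2 .
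\]
If $\psi$ nearly attains $m_G(\mu)$, one of the functions $\chi_Z\psi$ satisfies \eqref{loc} after normalization.

\step{Step 2: Moving the boundary.} Suppose that $G$ and $G'$ are $\eta$-close to the same half-plane $\{\ell>0\}$ in $B_{R+4}$. Let $\phi$ be a unit vector supported in $B_R$, with $r=\|(L_G-\mu)\phi\|\le\Lambda+13$. We claim that, for small $\eta$,
\begin{equation}\label{move}
m_{G'}(\mu)\le r+C\eta^{1/3},
\end{equation}
where $C$ and the smallness of $\eta$ depend only on $\Lambda$.

Put $\tau=\eta^{1/3}$, $L=L_G$ and $L'=L_{G'}$. Call a lattice point $P\in B_{R+2}$ \emph{light} if $\ell(P)>\tau$, and \emph{heavy} otherwise. A heavy node of either set has an arm of length at most $3\tau$, so its diagonal entry is at least $2/(3\tau)$. The diagonal part of $L$ maps $\phi$ to a vector of norm at most $r+\Lambda+8$. Hence the restriction of $\phi$ to heavy nodes has norm $O(\tau)$.

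Light points are nodes of both sets, and neighboring light points are linked in both. Let $P$ be light and $b=-\nabla\ell\cdot e$. If $b\le0$, then $a_e(P)=1$. If $b>0$, then in both sets
\[
\min\{1,(\ell(P)-\eta)/b\}\le a_e(P)\le\min\{1,(\ell(P)+\eta)/b\}.
\]
So all arms of $P$ are at least $\tau/2$, one arm of each opposite pair equals $1$, and corresponding arms in $G$ and $G'$ have ratio $1+O(\eta/\tau)$. By \eqref{SW},
\[
L_{PQ}-L'_{PQ}=O(\eta/\tau^2)=O(\tau)\qquad\text{for all light }P,Q .
\]

Define $\phi'=\phi$ at light points, $\phi'=0$ outside $B_{R+2}$, and
\[
\phi'_P=-\frac1{L'_{PP}}\sum_{Q\text{ light}}L'_{PQ}\phi_Q\qquad\text{at heavy nodes $P$ of }G'.
\]
Then $\phi'$ is supported in $B_{R+1}$, its heavy part has norm $O(\tau)$, and $\|\phi'\|=1+O(\tau)$. On light points, $(L'-\mu)\phi'$ differs from $(L-\mu)\phi$ by $O(\tau)$ in norm. On heavy nodes it has norm $O(\tau)$ by construction, and elsewhere it vanishes. This proves \eqref{move}.

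\step{Step 3: The lower bound.} From now on $G=\Omega/h$ and $R=h^{-1/12}$. Take $\phi$ and $Z$ as in \eqref{loc}. Either $B_{R+4}(Z)$ lies in $G$, or it meets $\partial G$ and (G1) applies. In both cases $G$ is $ChR^2$-close to some half-plane $\Pi$ in that disc. Step 2 gives
\[
m(\mu)\le m_\Pi(\mu)\le m_G(\mu)+Ch^{1/12}.
\]

\step{Step 4: Every half-plane occurs along $\partial G$.} By Step 1 and a lattice translation, there are a half-plane $\Pi=\{\nu\cdot x<b\}$, $|\nu|=1$, and a unit vector $\phi$ supported in $B_R$ such that $\|(L_\Pi-\mu)\phi\|\le m(\mu)+C/R$. By Step 2, it suffices to find $Z\in\Z^2$ such that $G-Z$ is $Ch^{1/4}$-close to $\Pi$ in $B_{R+4}$. If $B_{R+4}\subset\Pi$, any $Z$ with $B_{R+4}(Z)\subset G$ will do. So assume that $|b|\le R+4$.

Put $q=h^{-1/3}$. There is a vector $p\in\Z^2$ with coprime entries such that
\[
q\le|p|\le3q,\qquad |\nu'-\nu|\le C/q,\qquad\text{where }\nu'=p/|p| .
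\]
Indeed, by symmetry we may suppose $0\le\nu_1\le\nu_2$. Then take a prime $p_2\in[q,2q]$, and $p_1\in\{1,\dots,p_2-1\}$ within $1$ of $p_2\nu_1/\nu_2$.

Let $X$ maximize $\nu'\cdot x$ over $\overline G$, so that the outer normal at $X$ is $\nu'$. The function $Z\mapsto p\cdot Z$ takes every integer value, and it is unchanged when $(-p_2,p_1)$ is added to $Z$. Hence there is $Z\in\Z^2$ with
\[
|\nu'\cdot(X-Z)-b|\le1/q,\qquad |X-Z|\le Cq .
\]
By (G1), the set $G-Z$ is $\eta$-close to $\Pi$ in $B_{R+4}$, with $\eta=C(hq^2+R/q)\le Ch^{1/4}$.
\end{proof}

\section{\textbf{The FDM Approximation Scheme on Smooth Domains}}

\begin{theorem}\label{thm:smooth}
Let $\Omega\subset\R^2$ be a bounded $C^2$ domain, and let $\rho_*\in(0.005,0.24]$ be the constant in \eqref{rhostar}.

\smallskip
\noindent\textup{(a)} If $\rho>\rho_*$, there are $C,h_0>0$ such that \eqref{good} holds for $h\le h_0$. In particular, $\cC_h(T)\le CT^{-3/2}$ for all $T>0$.

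\smallskip
\noindent\textup{(b)} If $0<\rho<\rho_*$, then for all $T>0$ and $p>0$,
\[
\lim_{h\to0}h^p\,\cC_h(T)=\infty .
\]
Moreover, given $T$ and a sequence $h_j\to0$, there are $v_0,w_0\in C^\infty(\R^2)$, supported in $\overline\Omega$, such that the controllers for their nodal values satisfy $\limsup_jh_j^p\|u^*_{h_j}\|_{L^2(0,T)}=\infty$ for every $p$.
\end{theorem}

\begin{proof}
Write $G=\Omega/h$ and $L=L_G$. Part (a) is proved in Steps 1 and 2, and part (b) in Steps 3 to 5.

\step{Step 1: Low frequencies.} Theorem \ref{thm:limit} is not precise enough near $\mu=0$. We supplement it as follows. For each $\epsilon>0$ there is $C_\epsilon$ such that, for small $h$ and all $\phi$,
\begin{equation}\label{low}
|\im(L\phi,\phi)|\le\epsilon\re(L\phi,\phi)+C_\epsilon\|L\phi\|^2 .
\end{equation}
Fix $R\ge6$. Let $\chi=1$ where $d\le3$, let $\chi=\log(R/d)/\log(R/3)$ where $3\le d\le R$, and let $\chi=0$ elsewhere. If $L_{PQ}\ne L_{QP}$, then $d\le2$ at both $P$ and $Q$. By \eqref{sector}, therefore,
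\[
|\im(L\phi,\phi)|=|\im(L\chi\phi,\chi\phi)|\le\re(L\chi\phi,\chi\phi).
\]
On a link with $\chi_P\ne\chi_Q$ we have $2<d<R+1$ at both ends, and $L_{PQ}=L_{QP}=-1$. Consequently
\[
\re(L\chi\phi,\chi\phi)=\re(L\phi,\chi^2\phi)+\sum_{\text{links }\{P,Q\}}(\chi_P-\chi_Q)^2\re(\phi_P\bar\phi_Q).
\]
By (G2), $|\chi_P-\chi_Q|\le C/(k(P)\log(R/3))$ on every link, and $k\le1+2R$ on the support of $\chi$. So \eqref{hardy} bounds the right side by
\[
CR\,\|L\phi\|\,\big(\re(L\phi,\phi)\big)^{1/2}+\frac{C}{\log^2(R/3)}\re(L\phi,\phi),
\]
with an absolute constant $C$. Taking $R$ large and using Young's inequality gives \eqref{low}.

\step{Step 2: Proof of \textup{(a)}.} Choose $\theta\in(0,\pi/2)$ with $\rho_*<2\sin\theta<\rho$. By Lemmas \ref{lem:form} and \ref{lem:res} and scaling, it is enough to prove that
\begin{equation}\label{goal}
\|(L-\mu)\phi\|\ge c|\mu|\qquad\text{for }\|\phi\|=1,\ |\arg\mu|\ge\theta .
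\end{equation}
Since $\re(L\phi,\phi)\ge0$, we have
\[
\|(L-\mu)\phi\|\ge|\mu|\sin\theta-|\im(L\phi,\phi)|.
\]
Together with \eqref{sector}, this settles the case $|\mu|\ge4/\sin\theta$.

Next take $\epsilon=\frac18\sin\theta$ and $|\mu|\le\sin\theta/(16C_\epsilon)$. We may assume $\|(L-\mu)\phi\|\le|\mu|$. Then $\|L\phi\|\le2|\mu|$, and \eqref{low} gives $|\im(L\phi,\phi)|\le\frac12|\mu|\sin\theta$. So \eqref{goal} holds again.

The remaining values of $\mu$ lie in a fixed compact set disjoint from $\Sigma$. There $m\ge c$, and \eqref{goal} follows from Theorem \ref{thm:limit}.

\step{Step 3: An upper bound for the growth.} Now let $0<\rho<\rho_*$, and let $\zeta$ be as in \eqref{zeta}. The function $\re(-\zeta\mu)$ is positive somewhere on $\Sigma$, and it tends to $-\infty$ along the half-strip containing $\Sigma$. It therefore attains its maximum $\gamma>0$ over $\Sigma$ at some $\mu_0$. We claim that, for each $\epsilon>0$ and small $h$,
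\begin{equation}\label{upper}
\|e^{-s\zeta L}\|\le C_\epsilon e^{(\gamma+\epsilon)s},\qquad s\ge0 .
\end{equation}
For $s\le1$ this follows from $\re(-\zeta L\phi,\phi)\le2\|\phi\|^2$. For $s\ge1$, consider the convex region
\[
\re\mu>-1,\qquad|\im\mu|<3,\qquad\re(-\zeta\mu)<\gamma+\epsilon .
\]
If one of the first two conditions fails, then $m_G(\mu)\ge1$ by Lemma \ref{lem:form}. The points at which only the third fails lie in a compact set disjoint from $\Sigma$, to which Theorem \ref{thm:limit} applies. So the resolvent of $L$ is uniformly bounded outside the region. Cauchy's integral over its boundary gives \eqref{upper}.

\step{Step 4: Growth of the controllers.} By Theorem \ref{thm:limit}, there is a unit vector $\phi$ with $\|(L-\mu_0)\phi\|\le Ch^{1/12}$. Let $\tilde\phi$ be obtained from $\phi$ by setting it to zero at the nodes with $d(P)\le h$. At those nodes $L_{PP}\ge1/h$ by (G2), so $\|\phi-\tilde\phi\|\le Ch$.

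Take $Y_0=[\tilde\phi,-\zeta\tilde\phi]$ and write $t=h^2s$. The free solution is $v=e^{-s\zeta L}\tilde\phi$, $w=-\zeta v$. Duhamel's formula and \eqref{upper} yield
\[
\|v-e^{-s\zeta\mu_0}\phi\|\le C_\epsilon h^{1/12}e^{(\gamma+\epsilon)s}.
\]
Put $S=(24\epsilon)^{-1}\log(1/h)$, where $\epsilon<\gamma/48$. For small $h$ we get
\[
\tfrac12e^{\gamma s}\le\|v\|\le2e^{\gamma s},\qquad 0\le s\le S .
\]
Since $D_h^{-1}v(t)=D_h^{-1}\tilde\phi-\zeta\int_0^tv$, we also have $\|D_h^{-1}v\|\le C+Ch^2e^{\gamma s}$ on this interval.

By \eqref{ctrl} and $\rho=\zeta+\bar\zeta$,
\[
u_h^*=(\zeta-\bar\zeta)f_Tv-f_T'D_h^{-1}v .
\]
For $S-1\le s\le S$ and small $h$, we have $f_T\ge ch^2S$ and $h^2e^{\gamma S}\ge1$. Hence
\[
\|u_h^*(t)\|\ge(cS-C)h^2e^{\gamma S}\ge h^2e^{\gamma S}
\]
on a time interval of length $h^2$. It follows that
\begin{equation}\label{blow}
\|u_h^*\|_{L^2(0,T)}\ge h^{3-\gamma/(24\epsilon)} .
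\end{equation}
The real or the imaginary part of $Y_0$ gives at least half of this. As $\epsilon$ is arbitrarily small, the first assertion of (b) follows.

\step{Step 5: Smooth data.} The points $hP$ with $\tilde\phi_P\ne0$ are at distance more than $h^2$ from $\partial\Omega$. Placing a smooth bump of radius $h^2/2$ at each of them, we see that the data of Step 4 are the nodal values of functions in $C_c^\infty(\Omega)$ whose $C^k$ norms are at most $C_kh^{-2k}$.

Consider the Fr\'echet space of pairs of smooth real functions supported in $\overline\Omega$. By \eqref{blow}, for no $p\in\mathbb N$ are the continuous seminorms $Y_0\mapsto h_j^p\|u^*_{h_j}\|_{L^2(0,T)}$ equicontinuous on this space. By the Banach--Steinhaus theorem, the data on which they stay bounded form a meagre set. Any datum outside the union of these countably many sets has the required property.
\end{proof}

\section{\textbf{The FDM Approximation Scheme on a Tilted Square}}

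Theorem \ref{thm:smooth}(b) concerns the controllers \eqref{ctrl}. The growth found there may be transient, in which case a different control could wait for it to pass. In the next example an amplified wave travels all the way around the boundary, and every control is affected. Let
\[
\Omega_\diamond=\{x\in\R^2:\ |x_1+2x_2|<1,\ |2x_1-x_2|<1\}.
\]

\begin{theorem}\label{thm:square}
There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $0<\rho\le\delta^4/250$. Then there are $c,C>0$ such that, for $\Omega=\Omega_\diamond$, $h=1/(5n+\delta)$ and all large integers $n$,
\[
c\,(T^{-3/2}+h^{-1})\le\cE_h(T)\le C\,(T^{-3/2}+h^{-1}),\qquad 0<T\le1 .
\]
The lower bound $\cE_h(T)\ge c/h$ holds for every $T>0$.
\end{theorem}

The main ingredient is an eigenvalue whose argument does not tend to zero with $h$.

\begin{proposition}\label{prop:eig}
For every sufficiently small $\delta>0$ and all $n\ge n_0(\delta)$, the matrix $L_G$ of $G=(5n+\delta)\Omega_\diamond$ has an eigenvalue $\mu$ with $|\mu-6/\delta|<1$ and $\im\mu>\delta^3/72$.
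\end{proposition}

\begin{proof}
In this proof the constants $c$, $C$ and those implied by $O(\cdot)$ are independent of $\delta$ and $n$. Conjugating $L_G$ by $(-1)^{x_1+x_2}$ gives a matrix $H$ with the same diagonal and with nonnegative off-diagonal entries.

\step{Step 1: Reduction to a ring.} Put $\ell_1=x_1+2x_2$ and $\ell_2=2x_1-x_2$. The nodes are the lattice points with $|\ell_1|,|\ell_2|\le5n$, and the configuration is invariant under a quarter turn. Four \emph{corner nodes} have $|\ell_1|=|\ell_2|=5n$. The other nodes with $\max|\ell_i|=5n$ form the \emph{ring}. There are $M=8n-4$ of them. We number them cyclically, so that $P_{k+1}=P_k+(2,-1)$ on the side $\ell_1=5n$.

A ring node on that side has $a_{e_1}=\delta$, $a_{e_2}=\delta/2$ and two arms equal to $1$. Thus $H_{PP}=6/\delta$ on the ring. At corner nodes $H_{PP}=4/\delta+4/\delta^2$. All other nodes have arms of length at least $1/2$, so $H_{PP}\le16$.

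Let $|\mu-6/\delta|<1$. Off the ring we have $|\mu-H_{PP}|\ge5/\delta$, so that block of $\mu-H$ can be inverted by a Neumann series. The Schur complement on the ring is $\mu-6/\delta-W(\mu)$, where $W_{kl}$ is the sum of the weights
\[
\frac{H_{Q_0Q_1}\cdots H_{Q_{r-1}Q_r}}{(\mu-H_{Q_1Q_1})\cdots(\mu-H_{Q_{r-1}Q_{r-1}})}
\]
of all walks $P_k=Q_0,Q_1,\dots,Q_r=P_l$ along links whose intermediate nodes are off the ring. At most $4^r$ walks of length $r$ start or end at a given node, and each has weight at most $2^r(\delta/5)^{r-1}$ in modulus.

\step{Step 2: The entries of the reduced matrix.} First replace $G$ by the half-plane $\ell_1<5n+\delta$, and the ring by the nodes on the line $\ell_1=5n$. Let $w_0$ and $w_\pm$ be the total weights of the walks of length at most $5$ from such a node $P$ to $P$ and to $P\pm(2,-1)$. No other node on the line can be reached in five steps. These functions of $\mu$ are holomorphic, real for real $\mu$, and independent of $P$ and $n$. Moreover $w_0=O(\delta)$.

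The only walk of length $3$ from $P$ to $P+(2,-1)$ has the steps $-e_2,e_1,e_1$, and its numerator is $2/(1+\delta/2)$. The reversed walk has the same denominator and the numerator $2/(1+\delta)$. By parity, the next walks have length $5$. Hence
\begin{equation}\label{kappa}
w_+=\frac{\delta^2}{18}\big(1+O(\delta)\big),\qquad \kappa:=\frac{w_-}{w_+}=1-\frac\delta2+O(\delta^2).
\end{equation}

Returning to the square, put
\[
K=\frac{\mu-6/\delta-W}{w_+},\qquad b=\frac{\mu-6/\delta-w_0}{w_+},\qquad (K_0\phi)_k=b\phi_k-\phi_{k+1}-\kappa\phi_{k-1}.
\]
Every zero of $\det K$ is an eigenvalue of $H$. Call the ten ring nodes on either side of each corner, and their rows, \emph{special}. Then
\begin{equation}\label{split}
K=K_0+F_1+F_2,
\end{equation}
where $F_1$ vanishes outside the $80$ special rows, and $F_2$ collects the walks of length at least $6$. The absolute row and column sums of $F_2$ are $O(\delta^3)$.

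We claim that a special row of $K_0+F_1$ has the following entries:
\begin{itemize}
\item $b+O(\delta)$ on the diagonal;
\item $-1+O(\delta)$ for a ring neighbor on the same side;
\item an entry of modulus between $c\delta$ and $C\delta$ for a ring neighbor across the corner;
\item at most one further nonzero entry, which is $O(\delta^2)$.
\end{itemize}
To check this, use the coordinates $(j_1,j_2)=(5n-\ell_1,5n-\ell_2)$. A step changes them by $\pm(1,2)$ or $\pm(2,-1)$, and the ring nodes near the corner $(0,0)$ are $(0,5p)$ and $(5q,0)$ with $p,q\ge1$. The nodes linked to $(0,5p)$ have $j_2\ge4$, and those linked to $(5q,0)$ have $j_1\ge3$. Their rows in $H$ are thus unaffected by the other side. So the walks of length $2$ and $3$ have their half-plane weights, while longer walks contribute $O(\delta^3)$. This gives the first two items.

The lattice distance from $(0,5p)$ to $(5q,0)$ is $|q-2p|+2q+p$. It equals $4$ for $(p,q)=(1,1)$, equals $5$ for $(p,q)=(1,2)$, and is larger otherwise. The walk $(0,5),(2,4),(4,3),(3,1),(5,0)$ has length $4$. Every walk of length $4$ between its ends avoids the corner node, so its weight is $1+O(\delta)$ times a positive number of order $\delta^3$. This gives the last two items.

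Let $X$ be the real symmetric adjacency matrix of the ring with the four connections across the corners removed. We have shown in particular that
\begin{equation}\label{near}
\|K-(b-X)\|\le C_1\delta
\end{equation}
with an absolute constant $C_1$. Put $\Theta=2C_1+5$ and
\[
\cQ=\{\xi\in\mathbb C:\ |\re\xi|<1,\ \tfrac12<\im\xi<\Theta+1\}.
\]
By the intermediate value theorem there is a real $\mu_c=6/\delta+O(\delta)$ with $\mu_c=6/\delta+w_0(\mu_c)$. From now on
\[
\mu=\mu_c+\delta^3\xi/36,\qquad\xi\in\cQ .
\]
It suffices to show that $\det K$ vanishes somewhere in $\cQ$. Cauchy's estimate gives $w_0'=O(\delta)$ near $\mu_c$, so $b=\delta\xi/2+O(\delta^2)$. By \eqref{kappa}, the roots of $\lambda^2-b\lambda+\kappa$ satisfy
\begin{equation}\label{roots}
\lambda_\pm=\pm i+O(\delta),\qquad|\lambda_\pm|=1+\frac\delta4(\pm\im\xi-1)+O(\delta^2).
\end{equation}

\step{Step 3: Two regions of invertibility.} We claim that, for small $\delta$ and $n\ge n_0(\delta)$,
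\begin{equation}\label{inv}
\|K^{-1}\|\le C\delta^{-2}\sqrt M\qquad\text{if }\ \xi=i\Theta\ \text{ or }\ \im\xi<\tfrac34 .
\end{equation}
For $\xi=i\Theta$ we have $\im b\ge(C_1+1)\delta$, and \eqref{near} gives $\|K^{-1}\|\le1/\delta$.

Now let $\im\xi<\frac34$ and $K\phi=g$. Let $K_1$ be the cyclic tridiagonal part of $K_0+F_1$. Then $K_1\phi=f$, where
\begin{equation}\label{fk}
|f_k|\le\|g\|_\infty+C\|\phi\|_\infty\cdot\begin{cases}\delta^2&\text{in special rows,}\\ \delta^3&\text{in the other rows.}\end{cases}
\end{equation}
Extend everything periodically to $k\in\Z$, and solve the $k$th equation for $\phi_{k+1}$. This gives a recursion
\[
\begin{bmatrix}\phi_{k+1}\\ \phi_k\end{bmatrix}=\Gamma_k\begin{bmatrix}\phi_k\\ \phi_{k-1}\end{bmatrix}+\begin{bmatrix}\beta_kf_k\\0\end{bmatrix}.
\]
Here $\|\Gamma_k\|+|\beta_k|\le C$, except in the last row of each side, where the bound is $C/\delta$. Outside the special rows, $\Gamma_k$ is a fixed matrix $\Gamma$ with eigenvalues $\lambda_\pm$. By \eqref{roots} these are well separated, and $\|\Gamma^j\|\le C(1-\delta/20)^j$.

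Any $j$ consecutive rows include at most $1+j/n$ last rows, and meet at most $2+j/n$ groups of special rows. When the recursion is iterated, the coefficient of $f_{k-j}$ in $\phi_k$ is therefore at most
\[
C^{2+j/n}\,\delta^{-1-j/n}\,(1-\delta/20)^j\le C^2\delta^{-1}e^{-\delta j/40},
\]
provided $n\ge n_0(\delta)$. The same bound applies to a product of $j$ consecutive matrices $\Gamma_k$. As $\phi$ is periodic, the homogeneous term disappears when $j\to\infty$. The sum of $e^{-\delta j/40}$ is $O(1/\delta)$ over all $j\geq1$, and it is $O(1)$ over the special rows if $n\ge1/\delta$. So \eqref{fk} yields
\[
\|\phi\|_\infty\le C\delta^{-2}\|g\|_\infty+C\delta\|\phi\|_\infty .
\]
For small $\delta$ this proves \eqref{inv}.

\step{Step 4: The determinant.} Let $\Psi(\xi)=(M\delta)^{-1}\log|\det K|$. We claim that, after increasing $n_0(\delta)$,
\begin{align}
\Psi(\xi)&\le\tfrac14(\im\xi-1)_++C\sqrt\delta&&\text{for all }\xi\in\cQ,\label{psiup}\\
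\Psi(\xi)&\ge\tfrac14(\im\xi-1)_+-C\sqrt\delta&&\text{for }\xi\text{ as in \eqref{inv}}.\label{psilow}
\end{align}
The singular values of the circulant $K_0$ are the values of $p(\theta)=|e^{i\theta}-\lambda_+||e^{i\theta}-\lambda_-|$ at the points $2\pi j/M$. By Jensen's formula and \eqref{roots},
\[
\frac1{2\pi}\int_0^{2\pi}\log p=\frac\delta4(\im\xi-1)_++O(\delta^2).
\]
Order singular values decreasingly. By \eqref{split} and Weyl's inequalities,
\[
s_{j+80}(K)\le s_j(K_0)+C\delta^3,\qquad s_j(K)\ge s_{j+80}(K_0)-C\delta^3 .
\]

The first inequality and $\|K\|\le C$ give
\[
\log|\det K|\le\sum_{j=1}^M\log\big(p(2\pi j/M)+C\delta^3\big)+C\log(1/\delta).
\]
After division by $M$, these Riemann sums converge uniformly in $\xi$ for fixed $\delta$. Since $\log(1+x)\le\sqrt x$ and $\int p^{-1/2}\le C$, we have $\int\log(p+C\delta^3)\le\int\log p+C\delta^{3/2}$. This proves \eqref{psiup}.

For $\xi$ as in \eqref{inv}, we have $p\ge c\delta$ by \eqref{roots}. We use the second of Weyl's inequalities, and \eqref{inv} for the last $80$ singular values, to get
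\[
\log|\det K|\ge\sum_{j=1}^M\log p(2\pi j/M)-CM\delta^2-C\log(M/\delta).
\]
This proves \eqref{psilow}.

Suppose finally that $\det K$ has no zero in $\cQ$ along some sequence $\delta_i\to0$, $n_i\ge n_0(\delta_i)$. The corresponding functions $\Psi$ are then harmonic in $\cQ$, uniformly bounded above, and bounded at $i\Theta$. By Harnack's theorem, a subsequence converges to a harmonic function. By \eqref{psiup} and \eqref{psilow}, the limit vanishes on the open set $\cQ\cap\{\im\xi<\frac34\}$ and equals $(\Theta-1)/4>0$ at $i\Theta$. This is impossible, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Constants may now depend on $\delta$ and $\rho$.

\step{Step 1: The lower bound $c/h$.} Let $\mu$ be the eigenvalue of Proposition \ref{prop:eig}. Then
\[
2\sin\arg\mu>\frac{\delta^4}{216+36\delta}>\frac{\delta^4}{250}\ge\rho .
\]
By \eqref{zeta}, $\gamma:=\re(-\zeta\mu)\ge c>0$ uniformly in $n$. Let $\psi$ be a unit vector with $\psi^{\mathsf T}L_G=\mu\psi^{\mathsf T}$. For any solution of \eqref{sys}, the scalar $y=\psi^{\mathsf T}(w+\bar\zeta v)$ satisfies
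\[
y'=-h^{-2}\zeta\mu\,y+\psi^{\mathsf T}u .
\]
If $y(T)=0$, then
\[
|y(0)|\le\int_0^Te^{-\gamma t/h^2}\|u(t)\|\,dt\le\frac h{\sqrt{2\gamma}}\|u\|_{L^2(0,T)} .
\]
With $v(0)=0$ and a suitable real unit vector $w(0)$ we have $|y(0)|\ge1/\sqrt2$. Hence $\cE_h(T)\ge\sqrt\gamma/h$ for every $T$.

\step{Step 2: The lower bound $cT^{-3/2}$.} The set $G$ contains an aligned square block of nodes, of side at least $c/h$, all of whose arms equal $1$. The corresponding principal submatrix of $L_G$ is the usual five-point matrix, whose least eigenvalue is $O(h^2)$. For large $r$ the matrix $r-L_G$ is nonnegative. Its spectral radius is an eigenvalue and is at least that of any principal submatrix. So $D_h$ has a real eigenvalue $\lambda\le C$, and $\lambda>0$ by Lemma \ref{lem:form}.

Let $\psi$ be a real unit left eigenvector for $\lambda$. A null control for $Y_0=[\psi,0]$ must satisfy
\[
\begin{bmatrix}1\\0\end{bmatrix}=-\int_0^Te^{-t\lambda J}\begin{bmatrix}0\\ \psi^{\mathsf T}u(t)\end{bmatrix}dt .
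\]
The upper right entry of $e^{-t\lambda J}$ is $O(t)$ for $t\le1$. Thus $1\le CT^{3/2}\|u\|_{L^2(0,T)}$.

\step{Step 3: The upper bound.} Let $\|Y_0\|=1$. Let $[v,w]$ be the free solution and $u_h^*$ the controller \eqref{ctrl}, both computed with damping $1$ in place of $\rho$. The trajectory \eqref{traj} also solves \eqref{sys} with damping $\rho$ and the control
\[
u=u_h^*+(\rho-1)(\sigma_TD_hw-f_Tv).
\]
We have $D_hw=v'$ and $\|D_h\|\le Ch^{-2}$. So Theorem \ref{thm:all} gives $\|v\|\le C$ and $\|D_hw\|\le C\min\{h^{-2},t^{-1}\}$. Therefore
\[
\|u\|_{L^2(0,T)}\le C\,(T^{-3/2}+h^{-1}+T^{-1/2}),
\]
which is the required bound for $T\le1$.
\end{proof}

\section{\textbf{Conclusion}}

With the Shortley--Weller closure, the uniform estimate of \cite{GGZ} extends to every bounded $C^2$ domain when $\rho>\rho_*$, and to none when $\rho<\rho_*$. On a tilted square with small damping it can fail for every choice of controls. The obstruction comes from the lack of symmetry. Indeed, Lemma \ref{lem:res} applies for all $\rho>0$ to any self-adjoint, uniformly positive approximation of the Laplacian, and in particular to conforming finite elements.

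We have not determined the exact value of $\rho_*$, the behavior at $\rho=\rho_*$, or the size of the minimal energy $\cE_h(T)$ on smooth domains when $\rho<\rho_*$. The proof of Theorem \ref{thm:square} gives no numerical value for $\delta_0$.

\section{\textbf{A Half-Plane Test Problem}}

We finish by constructing a boundary wave that bounds $\rho_*$ from below. The construction uses only \eqref{SW} and \eqref{rhostar}.

\begin{proposition}\label{prop:test}
The set $\Sigma$ contains a point $\mu$ with $|\mu|<7.13$ and $\im\mu>0.02$. Consequently $\rho_*>0.005$.
\end{proposition}

\begin{proof}
Let $\Pi=\{x_1+2x_2<1\}$, and label its nodes by $j=-(x_1+2x_2)\ge0$. The only arms shorter than $1$ are $a_{e_2}=1/2$ at the nodes with $j=0$. Put $z=(-3+4i)/5$ and
\[
\phi(x)=(-1)^{x_1+x_2}z^{-x_2}\phi_j,\qquad\phi_{-1}=0,\quad\phi_0=1 .
\]
The equation $L_\Pi\phi=\mu\phi$ becomes
\begin{align}
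\mu\phi_j&=4\phi_j+\phi_{j+1}+\phi_{j-1}+z\phi_{j+2}+\bar z\phi_{j-2},\qquad j\ge1,\label{bulk}\\
\mu&=6+\phi_1+\tfrac43z\phi_2 .\label{edge}
\end{align}

Suppose that $(q,s)\in\mathbb C^2$ is a fixed point of the map
\[
\Phi(q,s)=\Big(\frac3{6+q+zs^2},\ \ q+q^2(\bar z+s)\Big).
\]
Define $\phi_{j+1}=s\phi_j+q\bar z\phi_{j-1}$ for $j\ge0$, and $\mu=4+q+q^{-1}+s+zs^2$. The second fixed point equation gives the factorization
\[
z\lambda^4+\lambda^3+(4-\mu)\lambda^2+\lambda+\bar z=(\lambda^2-s\lambda-q\bar z)\big(z\lambda^2+(1+zs)\lambda-q^{-1}\big),
\]
so \eqref{bulk} holds. Since $\phi_1=s$ and $z\phi_2=zs^2+q$, the first fixed point equation is exactly \eqref{edge}. It also gives $\mu=s-2+4/q$.

Take $q_0=0.4585-0.01315\,i$ and $s_0=0.4052-0.2264\,i$. Then
\[
6+q_0+zs_0^2=6.5375216+0.1872788\,i,
\]
and, rounded to six decimals,
\[
\Phi(q_0,s_0)=(0.458513-0.013135\,i,\ \ 0.405205-0.226396\,i).
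\]
With $r=10^{-4}$, each component of $\Phi(q_0,s_0)-(q_0,s_0)$ thus has modulus less than $0.3r$. On the polydisc $|q-q_0|\le r$, $|s-s_0|\le4r$, we have
\[
|q|\le0.46,\qquad|s|\le0.47,\qquad|6+q+zs^2|\ge6.5,\qquad|\bar z+s|\le1.05 .
\]
It follows that
\[
|\partial_q\Phi_1|\le0.08,\qquad|\partial_s\Phi_1|\le0.07,\qquad|\partial_q\Phi_2|\le2,\qquad|\partial_s\Phi_2|\le0.22 .
\]
Hence $|\Phi_1-q_0|\le0.66r$ and $|\Phi_2-s_0|\le3.18r$ there. By Brouwer's theorem, $\Phi$ has a fixed point in the polydisc. The corresponding $\mu$ lies within $0.0024$ of $s_0-2+4/q_0$, which equals $7.1221+0.0236\,i$ to four decimals. This gives the stated bounds on $\mu$.

Since $|q|+|s|<1$, the sequence $\phi_j$ decays exponentially. Restrict $\phi$ to the nodes with $j\le R$ and $|2x_1-x_2|\le R$. The restriction has norm at least $c\sqrt R$, while its image under $L_\Pi-\mu$ stays bounded as $R\to\infty$. Therefore $m_\Pi(\mu)=0$, and $\rho_*>0.04/7.13>0.005$.
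\end{proof}

\end{document}
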